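# Tractable lower bounds for multinomial logit models with uniformly near-optimal variational approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic variational inference for multinomial logit models replaces the Gaussian expectation of the log-sum-exp function with a bound. With two classes this expectation is a one-dimensional integral and can be bounded arbitrarily well. With many classes, it has been unclear whether a tractable bound can guarantee an approximation comparable to the best Gaussian one. This article gives a positive answer, through a bound built from entropic transport of the class probabilities onto themselves. For every design, response, Gaussian prior and number of classes, every stationary point of the resulting objective has a Kullback–Leibler divergence from the posterior within $\min\{2.74,\Delta\}\,d$ of the Gaussian optimum. Here $d$ is the effective number of parameters and $\Delta$ is the largest variational variance of a log-odds. A damped message passing scheme attains an excess of at most $3d$ in $O\{(1+d)(1+\log\kappa)^3\}$ iterations, where $\kappa$ bounds the condition number. By contrast, the excess under the quadratic, piece-wise quadratic and tilted bounds is unbounded already with one parameter.

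**Keywords:** Entropic optimal transport; Evidence lower bound; Log-sum-exp; Multinomial logit; Variational Bayes

## 1 Introduction

Variational Bayes (VB) for logit models has long relied on tractable lower bounds. For binary data, the classical choices are the quadratic minorizers of Böhning and Lindsay (1988) (BL) and Jaakkola and Jordan (2000) (PG). Anceschi et al. (2024) introduced a piece-wise quadratic (PQ) minorizer that dominates both, and showed empirically that it gives better posterior approximations. Their optimality results compare bounds pointwise, within a prescribed class. What matters for inference is how much accuracy is lost by optimizing the bound in place of the exact variational objective.

With two classes this loss can be made negligible by adding pieces to the bound (Marlin et al., 2011) or terms to a series (Komodromos et al., 2024). These devices depend on the linear predictor being one-dimensional. With $K$ classes the integral has dimension $K-1$, and the available bounds are quadratic (Böhning, 1992), based on Jensen's inequality (Blei and Lafferty, 2007; Knowles and Minka, 2011), or based on products of binary terms (Bouchard, 2007; Titsias, 2016). The last group is inexact even at zero variance. Such difficulties led Khan et al. (2012) to change the likelihood altogether. Stochastic gradient methods avoid bounds, but they return no certified value, and their standard guarantees are polynomial in the condition number (Diao et al., 2023; Domke et al., 2023).

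We show that a deterministic bound can lose only a universal constant per effective parameter, whatever the data and the number of classes. To our knowledge, this is the first guarantee of its kind. Section 3 shows that BL, PG, PQ and the bound of Knowles and Minka (2011) all lack this property. Section 4 introduces the self-transport (ST) bound. Its value is comparable to the exact expectation, as in recent work on Gaussian processes (Liu, 2026; Zadik, 2026). A comparison of values, however, says nothing about the stationary points that an algorithm finds. The main results, Theorems 5 and 6 in Section 5, show that all stationary points are nearly optimal, and that a simple recursion reaches a nearly optimal solution in a number of steps polylogarithmic in the condition number. The proofs are in the Supplementary Material.

## 2 Lower bounds of the multinomial logit evidence

Let $\operatorname{lse}(r)=\log\sum_{k=1}^K e^{r_k}$. Consider independent responses $y_i\in\{1,\dots,K\}$ with
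$$
\log p(y_i\mid\beta)=(X_i\beta)_{y_i}-\operatorname{lse}(X_i\beta),\qquad i=1,\dots,n,\qquad \beta\sim N(0,\Omega_0),
$$
where the $X_i\in\mathbb R^{K\times p}$ are arbitrary and $\Omega_0\succ0$. This covers multinomial and conditional logit regression, and multi-class Gaussian process classification. Nothing below changes if $K$ varies with $i$, so Plackett–Luce and Cox partial likelihoods are included.

Write $G(m,\Sigma)=E\operatorname{lse}(r)$ for $r\sim N(m,\Sigma)$. The evidence lower bound of $q=N(\mu,\Omega)$ is
$$
\mathrm{ELBO}(\mu,\Omega)=\sum_{i=1}^n\big[(X_i\mu)_{y_i}-G(X_i\mu,X_i\Omega X_i^\top)\big]-\mathrm{KL}[q\,\|\,N(0,\Omega_0)], \tag{1}
$$
and equals $\log p(y)-\mathrm{KL}[q\,\|\,p(\beta\mid y)]$. Let $\mathrm{ELBO}^*$ be its maximum. Any upper bound on $G$ yields a lower bound on (1). We judge the resulting approximation by its *excess*,
$$
\operatorname{exc}(q)=\mathrm{KL}[q\,\|\,p(\beta\mid y)]-\min_{q'\text{ Gaussian}}\mathrm{KL}[q'\,\|\,p(\beta\mid y)]=\mathrm{ELBO}^*-\mathrm{ELBO}(\mu,\Omega).
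$$

For a probability vector $w$, let $\operatorname{Ent}(w)$ be its entropy and $C_w=\operatorname{diag}(w)-ww^\top$. Böhning (1992) showed that $C_w\preceq C/2$, where $C=I-\mathbf 1\mathbf 1^\top/K$. Define
$$
M=\tfrac12\sum_{i=1}^nX_i^\top CX_i,\qquad \kappa=1+\lambda_{\max}(\Omega_0M),\qquad d=\operatorname{tr}\{(\Omega_0^{-1}+M)^{-1}M\}.
$$
Thus $\kappa$ bounds the condition number of the posterior in the metric of the prior. The effective number of parameters $d$ is at most $\min\{p,n(K-1)\}$, and can be much smaller under smoothing priors.

## 3 Quadratic, piece-wise quadratic and tilted bounds

The tilted bound of Knowles and Minka (2011) (KM) subtracts a linear function from $\operatorname{lse}$ before applying Jensen's inequality. With the best linear function, and for a general $\Sigma$, it reads
$$
G(m,\Sigma)\le B_{\rm KM}(m,\Sigma)=\max_w\big\{w^\top m+\operatorname{Ent}(w)+\tfrac12\operatorname{tr}(C_w\Sigma)\big\}. \tag{2}
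$$
It has the correct curvature at $\Sigma=0$, but it grows like a variance, whereas $G$ grows like a standard deviation. The PG and PQ bounds have the correct growth, but they overstate the curvature when the success probability is extreme. Either defect is enough to make the excess unbounded.

**Proposition 1.** *Consider binary logistic regression with $p=1$, prior $N(0,1)$, and $n$ successes, each with covariate equal to $n$. Then $d\le1$, while every stationary point $q$ of the BL, PG, PQ or KM variational objective satisfies*
$$
\operatorname{exc}(q)\ge\tfrac12\log n-\tfrac12\log\log n-O(1).
$$

## 4 A novel self-transport (ST) lower bound

For $\Sigma\succeq0$, let $\delta_{kj}=\Sigma_{kk}+\Sigma_{jj}-2\Sigma_{kj}$ be the variance of the log-odds between classes $k$ and $j$. Let $\Pi(w)$ be the set of joint distributions with both marginals equal to $w$. Define
$$
S(w,\Sigma)=\min_{\pi\in\Pi(w)}\Big\{\mathrm{KL}[\pi\,\|\,w\otimes w]+\tfrac14\sum_{k,j}\pi_{kj}\delta_{kj}\Big\},\qquad
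\Psi(w,\Sigma)=\int_0^1\frac{S(w,s^2\Sigma)}{s^2}\,ds .
$$
The ST bound replaces the last term of (2) with $\Psi$:
$$
B(m,\Sigma)=\max_w\big\{w^\top m+\operatorname{Ent}(w)+\Psi(w,\Sigma)\big\}. \tag{3}
$$
The choice $\pi=w\otimes w$ shows that $S$ and $\Psi$ are at most $\frac12\operatorname{tr}(C_w\Sigma)$. Hence $B\le B_{\rm KM}$ everywhere. Lemma 2 states that $B$ is a valid bound and overstates the covariance by at most a universal factor. It is a version of known comparisons, discussed in Appendix A.

**Lemma 2.** *For all $K$, $m$ and $\Sigma\succeq 0$, we have $G(m,\Sigma)\le B(m,\Sigma)\le G(m,8\Sigma)$.*

The usefulness of (3) as an objective function comes from its dependence on $\Sigma$. Let $\pi_s$ be the minimizer in $S(w,s^2\Sigma)$, and set
$$
Q(w,\Sigma)=\int_0^1\{\operatorname{diag}(w)-\pi_s\}\,ds .
$$

**Lemma 3.** *The problem (3) is concave and has a unique maximizer, whose entries are positive. For fixed $w$, the map $\Psi(\cdot)=\Psi(w,\cdot)$ is non-negative and non-decreasing, and $Q=Q(w,\Sigma)$ satisfies $0\preceq Q\preceq C_w$. Moreover, for all $\Sigma,\Sigma'\succeq0$:*

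*(a) $\Psi(\Sigma')\le\Psi(\Sigma)+\frac12\operatorname{tr}\{Q(\Sigma'-\Sigma)\}$;*

*(b) $\Psi(\lambda^2\Sigma)\ge\lambda\Psi(\Sigma)$ for every $\lambda\ge1$;*

*(c) $\Psi(\Sigma+\Sigma')\le\Psi(\Sigma)+\Psi(\Sigma')$.*

Property (a) is a multivariate counterpart of the tangent inequality in the squared predictor that underlies PG. Property (c) is the decisive one. Together with (a), it forces every direction that receives a large weight in $Q$ to carry a large cost on its own.

### 4.1 Interpretation and connection with matrix scaling

Let $\Gamma_s$ have entries $\exp(-s^2\delta_{kj}/4)$. Then $\pi_s=\operatorname{diag}(u_s)\Gamma_s\operatorname{diag}(u_s)$, where $u_s$ solves the symmetric Sinkhorn equations $u_{s,k}(\Gamma_su_s)_k=w_k$. Each Sinkhorn update costs $O(K^2)$ operations. By Lemma B.1, *any* positive vectors $u_s$ give
$$
B(m,\Sigma)\le\operatorname{lse}(m+a),\qquad a_k=\int_0^1\log\frac{u_s^\top\Gamma_su_s}{(\Gamma_su_s)_k^2}\,\frac{ds}{s^2},
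$$
so inexact scalings still produce a valid bound. Appendix C shows that $O(1+\log\kappa)$ values of $s$ suffice.

At scale $s$, classes with $s^2\delta_{kj}\ll1$ are pooled and charged their variance, as in KM. Well-separated classes are charged only their entropy. For example, take $m=0$ and $\Sigma=\sigma^2I$ with $\sigma^2\ge2\log K$. Then $S(w,s^2\Sigma)\le\min\{s^2\sigma^2/2,\log K\}$, which gives $B\le\sigma(2\log K)^{1/2}$, whereas $B_{\rm KM}\ge\sigma^2/4$.

## 5 Applicability of the ST bound and accuracy guarantees

Let $\mathcal L(\mu,\Omega)\le\mathrm{ELBO}(\mu,\Omega)$ be obtained from (1) by replacing $G$ with $B$. At a given $(\mu,\Omega)$, put $\Sigma_i=X_i\Omega X_i^\top$, let $w_i$ be the maximizer in $B(X_i\mu,\Sigma_i)$, and define
$$
H=\sum_{i=1}^nX_i^\top Q(w_i,\Sigma_i)X_i,\qquad \Delta=\max_{i,k,j}\delta_{kj}(\Sigma_i),\qquad c_0=1+\tfrac52\log2<2.74 .
$$
Lemma 3 gives $0\preceq H\preceq M$.

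### 5.1 Variational Bayes approximation

The function $\mathcal L$ has a maximizer, because it is continuous and at most $-\mathrm{KL}[q\,\|\,N(0,\Omega_0)]$. By the envelope theorem, its stationary points are the solutions of
$$
\Omega_0^{-1}\mu=\sum_{i=1}^nX_i^\top(e_{y_i}-w_i),\qquad \Omega^{-1}=\Omega_0^{-1}+H, \tag{4}
$$
where $e_k$ is the $k$th unit vector. We do not claim that $\mathcal L$ is concave. Instead, Proposition 4 shows that its first-order expansion, on a logarithmic scale for the covariance, bounds the *exact* ELBO from above everywhere, up to a controlled error.

**Proposition 4.** *Let $\Omega\succ0$ and let $\mu$ satisfy the first equation in (4). For any $\mu'$ and $\Omega'\succ0$, put*
$$
T=(\Omega^{-1/2}\Omega'\Omega^{-1/2})^{1/2},\qquad D=\Omega^{1/2}(\Omega_0^{-1}+H)\Omega^{1/2}-I .
$$
*Then*
$$
\mathrm{ELBO}(\mu',\Omega')\le\mathcal L(\mu,\Omega)-\operatorname{tr}(D\log T)+\min\{c_0,\Delta\}\operatorname{tr}(H\Omega).
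$$

**Theorem 5.** *For all $n$, $p$, $K$, designs, responses and $\Omega_0$, every solution $q=N(\mu,\Omega)$ of (4) satisfies*
$$
\operatorname{exc}(q)\le\mathrm{ELBO}^*-\mathcal L(\mu,\Omega)\le\min\{c_0,\Delta\}\operatorname{tr}(I-\Omega_0^{-1}\Omega)\le\min\{c_0,\Delta\}\,d .
$$

In the example of Proposition 1, the ST excess therefore stays below $2.74$ for every $n$. In regular problems, where $\Delta=O(p/n)$, it is $O(p^2/n)$.

The theorem also controls how well posterior concentration is preserved. By data processing, an event of posterior probability at most $e^{-a}$ has $q$-probability at most $\{\mathrm{KL}[q\,\|\,p(\beta\mid y)]+\log2\}/a$. Using ST in place of the best Gaussian adds at most $c_0d/a$ to this bound.

### 5.2 Damped message passing

Fix $\varepsilon\in(0,1]$, and let $L=1+\log\kappa$ and $\gamma=\varepsilon/(12L)$. Start from $\Omega^{(0)}=\Omega_0$ and repeat two steps.

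1. Maximize the strongly concave function $\mathcal L(\cdot,\Omega^{(t)})$, obtaining $\mu^{(t)}$ and the associated $H^{(t)}$.
2. With $\eta_t=\gamma/\{1+\lambda_{\max}(H^{(t)}\Omega^{(t)})\}$, set
$$
(\Omega^{(t+1)})^{-1}=(1-\eta_t)(\Omega^{(t)})^{-1}+\eta_t(\Omega_0^{-1}+H^{(t)}).
$$

The second step is the usual damped precision update (Knowles and Minka, 2011; Khan and Lin, 2017), applied with the ST weights.

**Theorem 6.** *Let $N\ge200(1+d)L^3/\varepsilon^2$. Among the first $N$ iterates, let $q=N(\mu,\Omega)$ have the largest value of $\mathcal L$. Then*
$$
\operatorname{exc}(q)\le\mathrm{ELBO}^*-\mathcal L(\mu,\Omega)\le(c_0+\varepsilon)\,d .
$$

Taking $\varepsilon=1/4$ gives an excess of at most $3d$. The iteration count depends on $n$, $p$ and $K$ only through $d$ and $\log\kappa$. It treats the concave problem in step 1 as solved exactly, and its constant has not been optimized.

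These guarantees are relative to the best Gaussian, which may itself be far from the posterior. An excess of order $d$ does not by itself ensure accurate marginals. The ST bound applies to Gaussian expectations and is not a pointwise minorizer of the log-likelihood. Its empirical performance is not assessed here.

---

# Supplementary Material

## A Previously proposed bounds for Gaussian soft maxima

Chu and Raginsky (2025) bound the expected log-sum-exp of a Gaussian process from above and below, with matching orders for independent, identically distributed coordinates. The closest antecedent of (3) is Theorem 2 of Liu (2026). It compares entropic transport from a Gaussian with an integral of self-transport costs, up to universal constants. Sharp comparisons in terms of integrated minimum mean-square error appear in arXiv:2612.49174.

We therefore do not count Lemma 2 among the contributions of this article. It is proved below because its exact normalization is needed. The proof of its second inequality is a positive-temperature version of the argument of Zadik (2026). The proof of its first inequality uses a form of reverse hypercontractivity (Borell, 1982).

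Meka (2015) gives a deterministic approximation scheme for the expected supremum of a given Gaussian process. Like the works above, it concerns values at a fixed covariance, whereas Proposition 4 and Theorems 5 and 6 concern optimization over the covariance. Concavity of entropic self-transport in the marginal is known from Feydy et al. (2019). The squared-distance potential in the proof of Theorem 6 is standard in geodesically convex optimization (Zhang and Sra, 2016).

## B Technical lemmas and proofs

### B.1 Technical lemmas

We use two classical facts about a law $\nu$ with density proportional to $\exp\{-\|z\|^2/2-\psi(z)\}$, where $\psi$ is convex. First, $\operatorname{Cov}_\nu(z)\preceq I$ (Brascamp and Lieb, 1976). Second, for continuous $F$ of at most linear growth,
$$
E_\nu\exp\Big[\inf_{z'}\{F(z')+\|z-z'\|^2/2\}\Big]\le\exp(E_\nu F) \tag{B.1}
$$
(Bobkov and Götze, 1999; Bobkov and Ledoux, 2000).

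We also use an elementary remark. If every member of an exponential family $p_x(y)=e^{\langle x,y\rangle-A(x)}p_0(y)$ has covariance at most $cI$, then $\nabla^2A\preceq cI$, and hence
$$
\int\sqrt{p_xp_{x'}}=\exp\Big\{A\Big(\frac{x+x'}2\Big)-\frac{A(x)+A(x')}2\Big\}\ge e^{-c\|x-x'\|^2/8}. \tag{B.2}
$$

**Lemma B.1.** *Let $\psi_1,\dots,\psi_K$ be unit vectors in a Hilbert space whose Gram matrix $\Gamma$ has positive entries. Then*
$$
\min_{\pi\in\Pi(w)}\Big\{\mathrm{KL}[\pi\,\|\,w\otimes w]-\sum_{k,j}\pi_{kj}\log\Gamma_{kj}\Big\}=\min_f\Big\{-2\sum_kw_k\log\langle f,\psi_k\rangle\Big\},
$$
*where $f$ ranges over unit vectors with all $\langle f,\psi_k\rangle>0$. The minima are attained at $\pi_{kj}=u_k\Gamma_{kj}u_j$ and $f^*=\sum_ju_j\psi_j$, where $u_k(\Gamma u)_k=w_k$ and $u_k\ge w_k$.*

*Proof.* Set $u_k=0$ when $w_k=0$, and restrict all sums to the support of $w$. The function $u^\top\Gamma u-2\sum_kw_k\log u_k$ is strictly convex and coercive on the positive orthant. Its minimizer solves $u_k(\Gamma u)_k=w_k$, so $\pi\in\Pi(w)$. At any $\pi'\in\Pi(w)$, the left objective equals
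$$
\mathrm{KL}[\pi'\,\|\,\pi]+2\sum_kw_k\log(u_k/w_k).
$$
Thus $\pi$ is its unique minimizer.

Next, $\|f^*\|^2=u^\top\Gamma u=1$ and $\langle f^*,\psi_k\rangle=w_k/u_k$. Hence $u_k\ge w_k$, and $f^*$ attains the same value as $\pi$. For any admissible $f$, Jensen's inequality gives
$$
\sum_kw_k\log\frac{\langle f,\psi_k\rangle}{\langle f^*,\psi_k\rangle}\le\log\sum_ku_k\langle f,\psi_k\rangle=\log\langle f,f^*\rangle\le0 .\qquad\square
$$

**Lemma B.2.** *Let $XX^\top=\Sigma$ and $z\sim N(0,I)$. Let $J$ have conditional law $\rho(z)=\operatorname{softmax}(m+Xz)$ given $z$, and put $w=E\rho(z)$. Then the mutual information satisfies $I(J;z)\le S(w,\Sigma)$. Moreover, $E(\rho_k\rho_j)\ge w_kw_je^{-\delta_{kj}/4}$.*

*Proof.* Let $x_k$ be the rows of $X$, so that $\delta_{kj}=\|x_k-x_j\|^2$. Given $J=k$, the density of $z$ is
$$
P_k(z)\propto\exp\{\langle x_k,z\rangle-\operatorname{lse}(m+Xz)-\|z\|^2/2\}.
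$$
These densities belong to an exponential family with covariances at most $I$. By (B.2),
$$
E(\rho_k\rho_j)\ge(E\sqrt{\rho_k\rho_j})^2=w_kw_j\Big(\int\sqrt{P_kP_j}\Big)^2\ge w_kw_je^{-\delta_{kj}/4}.
$$

For the first claim, let $Y=z+x_J+\xi$, with $\xi\sim N(0,I)$ independent. Given $J=k$, the density of $(z,Y)$ is proportional to
$$
\exp\{\langle x_k,y\rangle-\operatorname{lse}(m+Xz)-\|z\|^2/2-\|y-z\|^2/2\}.
$$
This has two consequences. The law of $z$ given $Y$ does not depend on $k$. Also, the densities $p_k$ of $Y$ given $J=k$ belong to an exponential family with covariances at most $2I$.

By (B.2), the unit vectors $\sqrt{p_k}\in L^2$ have inner products at least $e^{-\delta_{kj}/4}$. Lemma B.1 therefore provides a unit vector $f=\sum_ju_j\sqrt{p_j}$ with
$$
-2\sum_kw_k\log\langle f,\sqrt{p_k}\rangle\le S(w,\Sigma). \tag{B.3}
$$

Let $R$ be the density of $z$ when $Y$ has density $f^2$ and $z$ given $Y$ has the common conditional law above. Fix $k$ and put $g(v)=(f^2/p_k)(v+x_k)$. Then $R(z)/P_k(z)=E_\xi\,g(z+\xi)$. The function $F=\frac12\log(R/P_k)$ has at most linear growth, since $g$ is a finite positive combination of exponentials of linear functions. A Gaussian change of measure and the Cauchy–Schwarz inequality give, for all $z$ and $z'$,
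$$
E_\xi\sqrt{g(z+\xi)}\le\exp\{F(z')+\|z-z'\|^2/2\}.
$$
Minimize over $z'$, integrate with respect to $P_k$, and apply (B.1). This yields
$$
\langle f,\sqrt{p_k}\rangle\le\exp\{-\tfrac12\mathrm{KL}[P_k\,\|\,R]\}.
$$
Since $I(J;z)\le\sum_kw_k\mathrm{KL}[P_k\,\|\,R]$ for every density $R$, the claim follows from (B.3). $\square$

### B.2 Proofs

**Proof of Proposition 1.** The evidence satisfies $1\ge p(y)\ge\operatorname{pr}(\beta\ge1)(1+e^{-n})^{-n}$, so $\log p(y)=O(1)$. Hence every $q=N(\mu,\sigma^2)$ has
$$
\mathrm{KL}[q\,\|\,p(\beta\mid y)]\ge(\mu^2+\sigma^2)/2-\log\sigma-O(1). \tag{B.4}
$$
We show that the right side is at least $\frac12\log n-O(1)$ at each stationary point.

Let $r=n\beta$, and let $c>0$ denote universal constants. The BL, PG and PQ updates in the supplement of Anceschi et al. (2024) give $\sigma^{-2}=1+n^3\omega$, where $\omega\ge w_{\rm PQ}(\zeta)$ for some $|\zeta|\le E_qr^2/E_q|r|$, and
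$$
w_{\rm PQ}(\zeta)=\zeta^{-2}\{\zeta\tanh(\zeta/2)-2\log\cosh(\zeta/2)\}.
$$
This function is positive, extends continuously to $w_{\rm PQ}(0)=1/4$, and satisfies $\zeta^2w_{\rm PQ}(\zeta)\to2\log2$ as $|\zeta|\to\infty$. Thus $w_{\rm PQ}(\zeta)\ge c/(1+\zeta^2)$. For Gaussian $r$ we have $(E|r|)^2\ge cEr^2$, so $\sigma^{-2}\ge cn/(1+\mu^2+\sigma^2)$. Substitution in (B.4) gives the claim.

For KM, let $w$ be the weight of the failure class. Stationarity means
$$
\mu=n^2w,\qquad \sigma^{-2}=1+n\mu(1-w),\qquad \operatorname{logit}w=-n\mu+(1-2w)n^2\sigma^2/2 .
$$
If $w>1/4$, then $\mu>n^2/4$. Otherwise $n\mu\ge n^2\sigma^2/4$, and so $\sigma^4\le16/(3n^2)$. In both cases the claim follows.

Finally, take $q=N(1,1/\lambda)$ with $\lambda=4\log n$, and $n$ so large that $\lambda\le n$. The inequality $\log(1+x)\le x^\theta/\theta$ with $\theta=\lambda/n$ gives
$$
nE_q\log(1+e^{-n\beta})\le(n^2/\lambda)E_qe^{-\lambda\beta}=1/\lambda .
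$$
The best Gaussian therefore has divergence at most $\frac12\log\log n+O(1)$. $\square$

**Proof of Lemma 2.** For $w$ with positive entries, define
$$
U(w,\Sigma)=\min_m\{G(m,\Sigma)-w^\top m\}-\operatorname{Ent}(w).
$$
Since $G(m,\Sigma)\ge\operatorname{lse}(m)$, the minimum is attained and $U\ge0$. By definition,
$$
G(m,\Sigma)\ge w^\top m+\operatorname{Ent}(w)+U(w,\Sigma), \tag{B.5}
$$
with equality at $w=\nabla_mG(m,\Sigma)$. The maximizer in (3) is positive by Lemma 3, whose proof does not use the present lemma. It thus suffices to prove
$$
U(w,\Sigma)\le\Psi(w,\Sigma)\le U(w,8\Sigma). \tag{B.6}
$$

*First inequality.* For $\tau>0$, let
$$
V(\tau)=\tau U(w,\Sigma/\tau^2)=\min_m\big[\tau E\operatorname{lse}\{(m+Xz)/\tau\}-w^\top m\big]-\tau\operatorname{Ent}(w).
$$
This function is convex, being a partial minimum of a jointly convex function. At the minimizing $m$, the class $J$ drawn from $\operatorname{softmax}\{(m+Xz)/\tau\}$ has marginal law $w$. Holding this $m$ fixed gives a smooth majorant of $V$ that touches it at $\tau$. Its slope there is $\operatorname{Ent}(J\mid z)-\operatorname{Ent}(w)$. By convexity and Lemma B.2,
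$$
V'(\tau)=-I(J;z)\ge-S(w,\Sigma/\tau^2).
$$
Jensen's inequality at $m=\log w$ gives $U(w,\Sigma/\tau^2)=O(\tau^{-2})$, so $V(\tau)\to0$ as $\tau\to\infty$. Therefore
$$
U(w,\Sigma)=V(1)\le\int_1^\infty S(w,\Sigma/\tau^2)\,d\tau=\Psi(w,\Sigma).
$$

*Second inequality.* Now let $J\sim w$ be independent of $z$, and put $Y_s=sx_J+z$. Define $e(s)=E\|x_J-E(x_J\mid Y_s)\|^2$ and $\iota(s)=I(J;Y_s)$. The identity of Guo et al. (2005) states that $\iota(s)=\int_0^ste(t)\,dt$.

Draw $J'$ from the conditional law of $J$ given $Y_{cs}$. The law of $(J,J')$ lies in $\Pi(w)$, and satisfies $I(J;J')\le\iota(cs)$ and $E\delta_{JJ'}=2e(cs)$. Hence $S(w,s^2\Sigma)\le\iota(cs)+s^2e(cs)/2$. With $c=1/\sqrt2$ and $b=\sqrt2$, integration gives
$$
\Psi(w,\Sigma)\le\int_0^c\Big(c+\frac1{2c}-t\Big)e(t)\,dt\le\int_0^b(b-t)e(t)\,dt. \tag{B.7}
$$

For arbitrary $m$, set
$$
\varphi(s)=E\log\sum_j\exp\{m_j+2b\langle x_j-x_J,z\rangle-bs\|x_j-x_J\|^2\},
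$$
so that $\varphi(0)=G(m,8\Sigma)$. The normalized summands are $\rho_{s,j}\propto\exp\{m_j+2b\langle x_j,Y_s\rangle-bs\|x_j\|^2\}$, which are functions of $Y_s$ alone. Consequently,
$$
-\varphi'(s)=bE\sum_j\rho_{s,j}\|x_j-x_J\|^2\ge be(s),
$$
and
$$
\varphi(b)=w^\top m-E\log\rho_{b,J}\ge w^\top m+\operatorname{Ent}(w)-\iota(b).
$$
It follows that $G(m,8\Sigma)-w^\top m-\operatorname{Ent}(w)\ge\int_0^b(b-t)e(t)\,dt$. Minimizing over $m$ and using (B.7) proves (B.6). $\square$

**Proof of Lemma 3.** The Gaussian kernel matrix $(e^{-\delta_{kj}/4})$ is the Gram matrix of some unit vectors $\psi_k$. By Lemma B.1, $S$ is a minimum of linear functions of $w$. So $\Psi$ is concave, upper semicontinuous and bounded in $w$. The entropy is strictly concave and has infinite inward slope at the boundary of the simplex. Hence (3) has a unique maximizer, and it is positive.

Non-negativity and monotonicity in $\Sigma$ are clear from the definition. Any symmetric $\pi\in\Pi(w)$ satisfies
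$$
\operatorname{diag}(w)-\pi=\tfrac12\sum_{k,j}\pi_{kj}(e_k-e_j)(e_k-e_j)^\top, \tag{B.8}
$$
so $Q\succeq0$. By Lemma B.1, $\pi_s$ is positive semidefinite, with $\pi_s\mathbf 1=w$ and $\mathbf 1^\top\pi_s\mathbf 1=1$. The Cauchy–Schwarz inequality gives $\pi_s\succeq ww^\top$, and thus $Q\preceq C_w$.

For (a), use $\pi_s$ as a candidate in $S(w,s^2\Sigma')$ and apply (B.8). For (b), note that $\Psi(\lambda^2\Sigma)=\lambda\int_0^\lambda S(w,s^2\Sigma)s^{-2}\,ds$.

For (c), let $\psi_k$ and $\psi'_k$ correspond to $\Sigma$ and $\Sigma'$, with optimal vectors $f$ and $f'$ in Lemma B.1. The vectors $\psi_k\otimes\psi_k'$ correspond to $\Sigma+\Sigma'$. The candidate $f\otimes f'$ gives $S(w,\Sigma+\Sigma')\le S(w,\Sigma)+S(w,\Sigma')$. Applying this at every scale and integrating proves (c). $\square$

**Proof of Proposition 4.** After the change of variables $\beta\mapsto\Omega^{-1/2}\beta$, we may assume $\Omega=I$ and $\Omega'=T^2$. Keep the $w_i$ fixed, and write
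$$
h=\operatorname{tr}H,\qquad \Phi(A)=\sum_i\Psi(w_i,X_iAX_i^\top),\qquad \Upsilon(A)=\sum_iU(w_i,X_iAX_i^\top).
$$
Apply (B.5) with $w=w_i$ to each term of $\mathrm{ELBO}(\mu',\Omega')$, and subtract $\mathcal L(\mu,I)$. By the first equation in (4), the terms involving the means add up to $-\frac12(\mu'-\mu)^\top\Omega_0^{-1}(\mu'-\mu)\le0$. Since $(T^2-I)/2\succeq\log T$, the remaining terms from the divergence to the prior satisfy
$$
\operatorname{tr}\log T-\tfrac12\operatorname{tr}\{\Omega_0^{-1}(T^2-I)\}\le\operatorname{tr}\{(I-\Omega_0^{-1})\log T\}.
$$
Therefore
$$
\mathrm{ELBO}(\mu',\Omega')-\mathcal L(\mu,I)\le-\operatorname{tr}(D\log T)+\mathcal E,\qquad \mathcal E=\operatorname{tr}(H\log T)+\Phi(I)-\Upsilon(T^2).
$$

*The bound $\mathcal E\le c_0h$.* Properties (a) and (b) give $(\lambda-1)\Phi(I)\le(\lambda^2-1)h/2$ for $\lambda>1$. Letting $\lambda\downarrow1$ shows that $\Phi(I)\le h$.

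Let $a=\Phi(T^2/8)$, so that $a\le\Upsilon(T^2)$ by (B.6). For $\lambda\ge1$, let $P_\lambda$ be the spectral projector of $T/\sqrt8$ onto $[\lambda,\infty)$. Using in turn monotonicity, (b), (c) and (a),
$$
a\ge\Phi(\lambda^2P_\lambda)\ge\lambda\Phi(P_\lambda)\ge\lambda\{\Phi(I)-\Phi(I-P_\lambda)\}\ge\tfrac\lambda2\operatorname{tr}(HP_\lambda). \tag{B.9}
$$
Hence $\operatorname{tr}(HP_\lambda)\le\min\{h,2a/\lambda\}$. Splitting the next integral at $\lambda=2$ gives
$$
\operatorname{tr}(H\log T)\le h\log\sqrt8+\int_1^\infty\operatorname{tr}(HP_\lambda)\frac{d\lambda}\lambda\le h\log\sqrt8+h\log2+a .
$$
Adding $\Phi(I)-\Upsilon(T^2)\le h-a$ yields $\mathcal E\le c_0h$.

*The bound $\mathcal E\le\Delta h$ when $\Delta\le c_0$.* Put $\theta=e^{-\Delta/4}$. Fix one observation and omit its index. Let $\tilde m$ attain the minimum in $U(w,\Sigma)$, and let $\rho=\operatorname{softmax}(\tilde m+Xz)$, so that $E\rho=w$. For every $m$,
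$$
\operatorname{lse}(m+XTz)\ge\rho^\top(m+XTz)+\operatorname{Ent}(\rho).
$$
Take expectations and use Gaussian integration by parts. With $J$ as in Lemma B.2, we obtain
$$
U(w,XT^2X^\top)\ge\operatorname{tr}\{E(C_\rho)XTX^\top\}-I(J;z).
$$

By Lemma B.2 and (B.8), $E(C_\rho)\succeq\theta C_w\succeq\theta Q$. By Lemma B.1, $(\pi_s)_{kj}\ge\theta w_kw_j$ for $s\le1$, so (B.8) also gives $Q\succeq\theta C_w$. Both $\Psi(w,\Sigma)$ and $I(J;z)\le S(w,\Sigma)$ are at most $\frac12\operatorname{tr}(C_w\Sigma)$. Their sum is thus at most $\operatorname{tr}(Q\Sigma)/\theta$. Summing over the observations,
$$
\mathcal E\le\operatorname{tr}\{H(\log T-\theta T)\}+h/\theta\le h\,(\Delta/4-1+e^{\Delta/4})\le\Delta h .
$$
Here we used $\log t-\theta t\le-\log\theta-1$ for $t>0$, and $e^x-1\le2x$ on $[0,1]$. $\square$

**Proof of Theorem 5.** At a solution of (4), $D=0$ and $\operatorname{tr}(H\Omega)=\operatorname{tr}(I-\Omega_0^{-1}\Omega)$. This trace is at most $d$, because $\Omega\succeq(\Omega_0^{-1}+M)^{-1}$. Maximize over $(\mu',\Omega')$ in Proposition 4, and recall that $\mathcal L\le\mathrm{ELBO}$ by Lemma 2. $\square$

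**Proof of Theorem 6.** Let $\mathcal I$ be the convex set of matrices $\Lambda$ with $\Omega_0^{-1}\preceq\Lambda\preceq\Omega_0^{-1}+M$. By induction, it contains every $\Lambda_t=(\Omega^{(t)})^{-1}$. Let $(\mu^*,\Omega^*)$ maximize (1), and write $q^*=N(\mu^*,\Omega^*)$. Stationarity gives
$$
(\Omega^*)^{-1}=\Omega_0^{-1}+\sum_iX_i^\top E_{q^*}\{\nabla^2\operatorname{lse}(X_i\beta)\}X_i\in\mathcal I .
$$
For $\Lambda\in\mathcal I$, the eigenvalues $\ell_j$ of $\Lambda\Omega^*$ therefore lie in $[1/\kappa,\kappa]$. Define
$$
\mathcal R(\Lambda)=\tfrac14\sum_j(\log\ell_j)^2 .
$$

*Initial value.* For $x\ge0$ we have $\log(1+x)\le\{1+\log(1+x)\}\,x/(1+x)$. Applying this to the eigenvalues of $\Omega_0M$ gives
$$
\log\det(\Lambda\Omega_0)\le\log\det(I+\Omega_0M)\le Ld\qquad(\Lambda\in\mathcal I). \tag{B.10}
$$
At $\Lambda_0=\Omega_0^{-1}$, all $\ell_j$ lie in $[1/\kappa,1]$. By (B.10) with $\Lambda=(\Omega^*)^{-1}$, we get $\mathcal R(\Lambda_0)\le L^2d/4$.

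*One step.* The function $\frac14(\log x)^2+\frac L2\log x$ has second derivative $(1-\log x-L)/(2x^2)$, so it is concave for $x\ge1/\kappa$. The trace of a concave function of a symmetric matrix is concave. Hence $\mathcal R(\Lambda)+\frac L2\log\det\Lambda$ is concave on $\mathcal I$.

Let $D_t$ and $T_t$ be as in Proposition 4, with $\Omega=\Omega^{(t)}$ and $\Omega'=\Omega^*$. In coordinates where $\Lambda_t=I$, we have $\Lambda_{t+1}=I+\eta_tD_t$ and $\nabla\mathcal R(\Lambda_t)=\log T_t$. Concavity then gives
$$
\mathcal R(\Lambda_{t+1})\le\mathcal R(\Lambda_t)+\eta_t\operatorname{tr}(D_t\log T_t)+\tfrac L2r_t,\qquad r_t=\eta_t\operatorname{tr}D_t-\log\det(I+\eta_tD_t). \tag{B.11}
$$

In the same coordinates, $D_t=H^{(t)}-E_t$, where $E_t=I-\Omega_0^{-1}$ satisfies $0\preceq E_t\preceq I$ and $\operatorname{tr}E_t\le d$. Write $h_t=\operatorname{tr}(H^{(t)}\Omega^{(t)})$. Then
$$
\operatorname{tr}D_t\ge h_t-d,\qquad \operatorname{tr}D_t^2\le\lambda_{\max}(H^{(t)}\Omega^{(t)})\,h_t+d .
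$$
Since $\eta_tD_t\succeq-I/2$, and $x-\log(1+x)\le x^2$ for $x\ge-1/2$, the choice of $\eta_t$ yields
$$
r_t\le\eta_t^2\operatorname{tr}D_t^2\le\gamma\eta_t(h_t+d). \tag{B.12}
$$

*Total step length.* Put $W=\sum_{t<N}\eta_t$ and $Z=\sum_{t<N}\eta_th_t$. The terms $\log\det(I+\eta_tD_t)$ add up to $\log\det(\Lambda_N\Omega_0)$. By (B.10) and (B.12), $Z-dW\le Ld+\gamma(Z+dW)$, that is,
$$
(1-\gamma)Z\le d\{(1+\gamma)W+L\}.
$$
Since $\gamma\le\varepsilon/12$, this implies
$$
Z\le(1+3\varepsilon/11)\,d\,\max\{W,L/\gamma\}. \tag{B.13}
$$
Also $\eta_t(1+h_t)\ge\gamma$, so $\gamma N\le W+Z$. If $W<L/\gamma$, then (B.13) would give
$$
N<\tfrac{14}{11}(1+d)L/\gamma^2<200(1+d)L^3/\varepsilon^2,
$$
contrary to assumption. Hence $W\ge L/\gamma=12L^2/\varepsilon$ and $Z/W\le(1+3\varepsilon/11)d$.

*Conclusion.* Let $g_t=\mathrm{ELBO}^*-\mathcal L(\mu^{(t)},\Omega^{(t)})$. Proposition 4 gives $g_t\le-\operatorname{tr}(D_t\log T_t)+c_0h_t$. Multiply by $\eta_t$, sum over $t$, and use (B.11), (B.12) and $\mathcal R\ge0$:
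$$
\min_{t<N}g_t\le\frac{L^2d}{4W}+\frac{L\gamma}2\Big(\frac ZW+d\Big)+c_0\frac ZW
\le d\Big\{c_0+\varepsilon\Big(\frac1{48}+\frac{25}{264}+\frac{3c_0}{11}\Big)\Big\}\le(c_0+\varepsilon)d .\qquad\square
$$

## C Evaluating the ST bound on a finite grid

Fix a small $\vartheta>0$. Choose $0<s_1<\dots<s_r=1$ with $s_1^2\le\vartheta/(2\kappa)$ and $s_{l+1}\le(1+\vartheta)s_l$. This requires $r=O\{\vartheta^{-1}\log(\kappa/\vartheta)\}$ points. Define
$$
\widetilde\Psi(w,\Sigma)=\frac{s_1}2\operatorname{tr}(C_w\Sigma)+\sum_{l<r}(s_{l+1}-s_l)\frac{S(w,s_l^2\Sigma)}{s_l^2}.
$$
The ratio $S(w,s^2\Sigma)/s^2$ is non-increasing in $s$ and at most $\frac12\operatorname{tr}(C_w\Sigma)$. Thus $\widetilde\Psi\ge\Psi$, and the resulting bound is valid.

Conversely, suppose $\Sigma\preceq X_i\Omega_0X_i^\top$, so that all $\delta_{kj}\le4\kappa$. For $s\le s_1$, Lemma B.1 gives $(\pi_s)_{kj}\ge e^{-\vartheta/2}w_kw_j$. On the other cells, $S(w,s^2\Sigma)$ is non-decreasing in $s$. Together these facts give $\widetilde\Psi\le(1+\vartheta)\Psi$.

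The function $\widetilde\Psi$ satisfies all of Lemma 3 except possibly (b), with $Q$ replaced by the corresponding finite sum. Let $\widetilde\Phi$ be the associated version of $\Phi$, and suppose $\Omega\preceq\Omega_0$, as holds at every stationary point and every iterate. Property (b) entered the proof of Proposition 4 twice.

First, $\widetilde\Phi(\lambda^2I)\ge\lambda\widetilde\Phi(I)/(1+\vartheta)$. Combined with (a) at $\lambda=1+\sqrt\vartheta$, this gives $\widetilde\Phi(I)\le\{1+O(\sqrt\vartheta)\}h$. Second, in (B.9) we use $\Phi(P_\lambda)\ge\widetilde\Phi(P_\lambda)/(1+\vartheta)$ before applying (c) and (a) to $\widetilde\Phi$.

Hence the bound $c_0d$ in Theorem 5 holds for the finite sum with $c_0$ replaced by $c_0+O(\sqrt\vartheta)$, and so does Theorem 6.

## References

Anceschi, N., Castiglione, C., Rigon, T., Zanella, G. and Durante, D. (2024). Optimal and computationally tractable lower bounds for logistic log-likelihoods. arXiv:2410.10309.

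arXiv:2612.49174. Integrated minimum mean-square error and entropic optimal transport. Preprint.

Blei, D. M. and Lafferty, J. D. (2007). A correlated topic model of Science. *Ann. Appl. Statist.* 1, 17–35.

Bobkov, S. G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163, 1–28.

Bobkov, S. G. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10, 1028–1052.

Böhning, D. (1992). Multinomial logistic regression algorithm. *Ann. Inst. Statist. Math.* 44, 197–200.

Böhning, D. and Lindsay, B. (1988). Monotonicity of quadratic-approximation algorithms. *Ann. Inst. Statist. Math.* 40, 641–663.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180, 225–234.

Bouchard, G. (2007). Efficient bounds for the softmax function and applications to approximate inference in hybrid models. *NIPS Workshop on Approximate Bayesian Inference in Continuous/Hybrid Systems*.

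Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 366–389.

Chu, Y. and Raginsky, M. (2025). Talagrand meets Talagrand: upper and lower bounds on expected soft maxima of Gaussian processes with finite index sets. arXiv:2502.06709.

Diao, M., Balasubramanian, K., Chewi, S. and Salim, A. (2023). Forward-backward Gaussian variational inference via JKO in the Bures–Wasserstein space. *Proc. 40th Int. Conf. Mach. Learn.*

Domke, J., Gower, R. and Garrigos, G. (2023). Provable convergence guarantees for black-box variational inference. *Adv. Neural Inf. Process. Syst.* 36.

Feydy, J., Séjourné, T., Vialard, F.-X., Amari, S., Trouvé, A. and Peyré, G. (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. *Proc. 22nd Int. Conf. Artif. Intell. Statist.*

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51, 1261–1282.

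Jaakkola, T. and Jordan, M. I. (2000). Bayesian parameter estimation via variational methods. *Statist. Comput.* 10, 25–37.

Khan, M. E. and Lin, W. (2017). Conjugate-computation variational inference. *Proc. 20th Int. Conf. Artif. Intell. Statist.*

Khan, M. E., Mohamed, S., Marlin, B. and Murphy, K. (2012). A stick-breaking likelihood for categorical data analysis with latent Gaussian models. *Proc. 15th Int. Conf. Artif. Intell. Statist.*

Knowles, D. and Minka, T. (2011). Non-conjugate variational message passing for multinomial and binary regression. *Adv. Neural Inf. Process. Syst.* 24.

Komodromos, M., Evangelou, M. and Filippi, S. (2024). Logistic variational Bayes revisited. *Proc. 41st Int. Conf. Mach. Learn.*

Liu, J. (2026). Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061.

Marlin, B., Khan, M. E. and Murphy, K. (2011). Piecewise bounds for estimating Bernoulli-logistic latent Gaussian models. *Proc. 28th Int. Conf. Mach. Learn.*

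Meka, R. (2015). A polynomial time approximation scheme for computing the supremum of Gaussian processes. *Ann. Appl. Probab.* 25, 465–476.

Titsias, M. K. (2016). One-vs-each approximation to softmax for scalable estimation of probabilities. *Adv. Neural Inf. Process. Syst.* 29.

Zadik, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.

Zhang, H. and Sra, S. (2016). First-order methods for geodesically convex optimization. *Proc. 29th Conf. Learn. Theory*.
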